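# Ten Rankings Suffice: Learning Mallows Spread Parameters without the Central Ranking or the Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Mallows model on $m$ alternatives has a central ranking and one spread parameter per alternative. In the Mallows Block model these parameters are constant on the blocks of a partition. Busa-Fekete, Fotakis, Szörényi and Zampetakis showed that the block parameters can be estimated from one sample when the central ranking and the partition are given. We ask what a constant number of samples reveals when neither is given, although neither can then be recovered.

For spread parameters bounded away from one, we show that ten samples determine the empirical distribution of all $m$ parameters to Wasserstein error $O(1/\log m)$, in polynomial time. This rate is optimal, even for an estimator that knows the central ranking and has $\log m$ samples. For any fixed number $d$ of unknown blocks of linear size, ten samples give the block parameters to error $m^{-1/(4d-2)+o(1)}$, and this exponent is optimal. The error is $m^{-1/2+o(1)}$ when the parameters are separated. The main tool is a statistic of four rankings whose mean vanishes on almost every wrong ordering of a group of alternatives, whatever their spread parameters.

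## 1 Introduction

The model of Mallows (1957) describes a random ranking of $m$ alternatives as a noisy copy of a *central ranking* $\pi_0$. In the generalization of Fligner and Verducci (1986), each alternative $j$ has a *spread parameter* $\phi_j$, which controls how far it jumps ahead of its predecessors. The *Mallows Block model* of Busa-Fekete et al. (2019) divides the alternatives into $d$ blocks with one parameter each.

Busa-Fekete et al. estimate the block parameters from a single sample, provided that $\pi_0$ and the blocks are known. When $\pi_0$ is unknown they first recover it, which requires $\Omega(\log m)$ samples (Caragiannis et al., 2016). They leave unknown blocks as an open problem.

Suppose that a few judges rank a long list and we know nothing else. We cannot find the true order, and we cannot tell which alternatives are the noisy ones. *Can we still tell how many alternatives have each level of noise?* In other words, can we estimate the *spread profile*
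$$\mu_\phi=\frac1m\sum_{j=1}^m\delta_{\phi_j}$$
from a number of samples that does not grow with $m$?

There is reason to expect a negative answer. If $m$ coins are tossed $n$ times each, the distribution of their biases cannot be estimated to Wasserstein error below $\Omega(1/n)$, however large $m$ is (Tian et al., 2017). Rankings carry more information than coin tosses, because a jump of length $r$ has probability about $\phi_j^r$. But jumps are measured from the central ranking, which we cannot recover. We show that the answer is nevertheless positive, and that not knowing $\pi_0$ costs only a constant factor.

### 1.1 Results and Techniques

We assume that all $\phi_j$ are at most a known constant $\lambda<1$. They may otherwise be arbitrary, and arbitrarily arranged along $\pi_0$.

**Learning the spread profile.** The formal version of our main result is Theorem 10.

**Informal Theorem 1.** *Given ten samples from a Generalized Mallows distribution with unknown central ranking, we can compute in polynomial time a distribution $\hat\mu$ with $\mathbb E\,W_1(\hat\mu,\mu_\phi)=O(1/\log m)$.*

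Thus $\frac1m\sum_j g(\phi_j)$ can be estimated for every Lipschitz function $g$. For example, $g(x)=x/(1-x)$ gives, up to $O(1/m)$, the expected Kendall tau distance per alternative between a sample and the unknown central ranking.

**Parameter estimation with unknown blocks.** For the Block model the rate is polynomial, and the number of samples does not depend on $d$ (Theorem 11).

**Informal Theorem 2.** *Given ten samples from a Mallows $d$-Block distribution with unknown central ranking and unknown blocks of size $\Omega(m)$, we can estimate the set of spread parameters to error $m^{-1/(4d-2)+o(1)}$. If the parameters are separated, the error is $m^{-1/2+o(1)}$.*

When the central ranking is known, one sample gives these rates without the $o(1)$ terms (Theorem 6). This easier statement answers the question of Busa-Fekete et al. on single-sample estimation with unknown blocks, for a fixed number of blocks of linear size.

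**Lower bounds.** The following is proved in Lemma 7.

**Informal Theorem 3.** *Even with known central ranking, $n$ samples leave an error of $\Omega(1/(n+\log m))$ on the profile, and $O(1)$ samples leave an error of $\Omega(m^{-1/(4d-2)})$ on the parameters of $d$ unknown blocks. With unknown central ranking, one sample leaves constant error on the profile.*

**Techniques.** Suppose that the alternatives $a_1,\dots,a_L$ appear consecutively in a sample. Swapping $a_i$ and $a_{i+1}$ multiplies the probability by an unknown factor $y_i$. If $a_i$ comes after both of its neighbours in $\pi_0$, then moving it forward multiplies the probability by $\phi_{a_i}$, and moving it backward divides it by $\phi_{a_i}$. Hence $1-y_{i-1}y_i=0$, whatever $\phi_{a_i}$ is.

The product of all these factors is proportional to the mean of a statistic of only four samples, for every $L$. We call this statistic the *sieve*. The sequences that survive it are correctly ordered, apart from a decreasing prefix, and a prefix of length $v$ costs a factor $\lambda^{\Omega(v^2)}$. Four more samples square the mean and make it nonnegative. The last two evaluate polynomials in the parameters of the surviving sequences.

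This gives $\Omega(\log m)$ moments of a *reweighted* profile, in which the weight of an alternative depends on the unknown parameters around it. To remove the weights, we approximate them by explicit polynomials, evaluate these inside longer windows, and combine the windows in a telescoping sum.

**Open problems.** We do not know whether any number of samples between two and nine suffices. Our constants deteriorate quickly as $\lambda\to1$, and the case $\lambda=1$ is open when $\pi_0$ is unknown. We also do not know whether the $m^{o(1)}$ factors are needed.

### 1.2 Related work

Single-sample estimation with known central ranking is studied by Mukherjee (2016) and by Busa-Fekete et al. (2019), the work closest to ours. For unknown central ranking, the latter paper and Alimohammadi and Asgari (2025) estimate the centre first. Tang (2019) studies the bias of the maximum likelihood estimate of a single spread parameter. Busa-Fekete et al. (2021a) test a single spread parameter with unknown centre, incurring a bias that decays exponentially in the number of samples. Busa-Fekete et al. (2021b) distinguish a single parameter Mallows model from the uniform distribution with two samples. We know of no earlier consistent estimator of the profile, or of the parameters of unknown blocks, from a bounded number of samples with unknown centre.

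With known centre, the problem is essentially that of learning a mixture of geometric distributions; see Roueff and Rydén (2005) for such mixtures. Our treatment of that case, including the lower bounds, adapts standard moment arguments (Kong and Valiant, 2017; Tian et al., 2017; Vinayak et al., 2019; Wu and Yang, 2020). The exponent $1/(4d-2)$ for finite mixtures is due to Heinrich and Kahn (2018).

The unknown centre is an incidental parameter in the sense of Neyman and Scott (1948). Eliminating such parameters by moment identities is the idea of functional differencing (Bonhomme, 2012). In learning Mallows mixtures, Liu and Moitra (2018) use consecutively ranked alternatives, together with test functions that annihilate unwanted components. The sieve shares these ideas. Its new feature is that four samples handle any number of alternatives with distinct unknown parameters.

## 2 Preliminaries and Notation

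The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\lambda$ and, in statements about blocks, on the quantities $d,\alpha,\beta$ defined below. We assume that $m$ exceeds a constant of the same kind. For a polynomial $f$, we write $\|f\|_1$ for the sum of the absolute values of its coefficients. We say that $f$ has *size* at most $s$ if its total degree is at most $s$ and $\|f\|_1\le e^s$.

**Metrics.** $W_1$ is the Wasserstein-1 distance between distributions on $[0,1]$, and $d_H$ is the Hausdorff distance between nonempty finite subsets of $[0,1]$.

### 2.1 Ranking Distributions

**Generalized Mallows model.** A ranking is a listing of $[m]$. Let $V_j(\pi,\pi_0)$ count the alternatives that precede $j$ in $\pi_0$ and follow $j$ in $\pi$. The distribution $\mathcal P_{\phi,\pi_0}$ gives $\pi$ probability proportional to $\prod_j\phi_j^{V_j(\pi,\pi_0)}$. This is the definition in Busa-Fekete et al. (2019) with the alternatives indexed in central order, the convention under which the normalizing constant factorizes.

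Our estimators for unknown $\pi_0$ are invariant under renaming the alternatives, so in the analysis we always take $\pi_0=(1,\dots,m)$. The $V_j$ are then independent truncated geometric variables:
$$\mathbb P(V_j=v)=\frac{\phi_j^v}{Z_j(\phi_j)}\quad(0\le v<j),\qquad Z_j(x)=\sum_{v=0}^{j-1}x^v .$$
The sample is obtained by inserting $1,2,\dots,m$ in turn, placing $j$ in front of exactly $V_j$ of the earlier alternatives (Fligner and Verducci, 1986; Doignon et al., 2004). Note that $\mathbb P(V_j\ge r)\le\phi_j^r$.

**Mallows Block model.** We call $\phi$ a *$(d,\alpha)$-block vector* if it is constant on each part of a partition of $[m]$ into $d$ sets of size at least $\alpha m$. It is *$\beta$-separated* if the $d$ values differ pairwise by at least $\beta$. We write $\Phi$ for the set of values. Estimators know $d$ and $\alpha$, but not the partition.

### 2.2 Method of Moments

**Theorem 1** (Kong and Valiant, 2017; Wu and Yang, 2020)**.** *Let $\nu,\nu'$ be distributions on $[0,1]$ whose first $k$ moments differ by at most $\delta$. Then $W_1(\nu,\nu')\le C/k+C^k\delta$. If both have at most $d$ atoms and $k=2d-1$, then $W_1(\nu,\nu')\le Cd\,\delta^{1/(2d-1)}$. Here $C$ is absolute.*

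We use the following consequence, proved in Appendix A.

**Lemma 2.** *Let $\nu$ be a distribution on $[0,1]$, let $U_1,\dots,U_k$ be given numbers, and put $\Delta=k/m+\max_{r\le k}|U_r-\int x^r d\nu|$. The following can be computed in polynomial time.*

1. *A distribution $\hat\nu$ with $W_1(\hat\nu,\nu)\le C/k+C^k\Delta$.*
2. *If $k=2d-1$ and $\nu$ consists of at most $d$ atoms, each of mass at least $\alpha/2$, a set $\hat\Phi$ with $d_H(\hat\Phi,\operatorname{supp}\nu)\le C\Delta^{1/(2d-1)}$. The bound improves to $C\Delta$ if $\nu$ has $d$ atoms at pairwise distance at least $\beta$.*

## 3 Window Statistics of the Generalized Mallows Model

Let $\pi_1,\dots,\pi_{10}$ be independent samples with $\phi\in[0,\lambda]^m$. In the computations we take all $\phi_j>0$. Theorem 5 extends to the remaining cases by continuity.

A *path* is a sequence $a=(a_1,\dots,a_L)$ of distinct alternatives. We write $A$ for its set of entries, $\operatorname{inv}(a)$ for its number of inversions, and
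$$\phi_a=(\phi_{a_1},\dots,\phi_{a_L}),\qquad \operatorname{wt}(a)=\prod_{i<i':\,a_i>a_{i'}}\phi_{a_i}.$$
A *window* is a set of consecutive positions. We write $a\sqsubset\pi$ if $a$ occupies a window of $\pi$, in this order. The probability of $\pi$ is proportional to $\operatorname{wt}(\pi)$, and reordering a window affects only the pairs inside it. Hence
$$\mathbb P(a\sqsubset\pi)=\kappa(A)\operatorname{wt}(a),\tag{3.1}$$
where $\kappa(A)$ is the probability that $A$ occupies a window in increasing order.

A path is a *valley with $v$ descents* if $a_1>\dots>a_{v+1}<\dots<a_L$, where $0\le v<L$. Every other path has a *peak*, that is, an index $i$ with $a_{i-1}<a_i>a_{i+1}$.

**The sieve.** For a set $E\subseteq[L-1]$ of indices of the same parity, let $a^E$ be obtained from $a$ by swapping entries $i$ and $i+1$ for all $i\in E$. For $J\subseteq\{2,\dots,L-1\}$, let $J_1$ and $J_2$ be its odd and even elements, and let $J_3=J_1-1$ and $J_4=J_2-1$ be their shifts. Define
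$$S_a(\pi_1,\dots,\pi_4)=\sum_J(-1)^{|J|}\prod_{s=1}^4\mathbf 1\{a^{J_s}\sqsubset\pi_s\}.$$
At most one term is nonzero, so $|S_a|\le1$.

**Lemma 3.** *Let $y_i=\phi_{a_{i+1}}$ if $a_i<a_{i+1}$, and $y_i=1/\phi_{a_i}$ otherwise. Then*
$$\mathbb E S_a=\big(\kappa(A)\operatorname{wt}(a)\big)^4\prod_{i=2}^{L-1}(1-y_{i-1}y_i).$$
*In particular, $\mathbb ES_a=0$ unless $a$ is a valley.*

*Proof.* The swaps in $E$ are disjoint, so $\operatorname{wt}(a^E)=\operatorname{wt}(a)\prod_{i\in E}y_i$. By (3.1), the term of $J$ has mean $(\kappa(A)\operatorname{wt}(a))^4\prod_{i\in J}(-y_{i-1}y_i)$. Summing over $J$ gives the formula. At a peak $i$ we have $y_{i-1}=\phi_{a_i}$ and $y_i=1/\phi_{a_i}$. ∎

**The probe.** Call an integer vector $u=(u_1,\dots,u_L)$ *admissible* if $0\le u_i\le i/4$. Let $I_t=(2^t,2^{t+1}]\cap[L]$ for $t\ge0$. For $b\in\{0,1\}$, build a path $a^{u,b}$ by inserting $a_1,a_2,\dots$ in turn. If $i\in I_t$ with $t\equiv b\pmod 2$, put $a_i$ in front of exactly $u_i$ earlier entries. Otherwise put it at the end. For a polynomial $g=\sum_ug_uz^u$ with admissible exponents, define
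$$T_a[g]=\sum_u g_u\,\mathbf 1\{a^{u,0}\sqsubset\pi_9\}\,\mathbf 1\{a^{u,1}\sqsubset\pi_{10}\}.$$
Again at most one term is nonzero. Splitting the moves between two samples confines the effect of a decreasing prefix.

**Lemma 4.** *If $a$ is a valley with $v$ descents and $u$ is admissible, then*
$$\operatorname{wt}(a^{u,0})\operatorname{wt}(a^{u,1})=G_a(u)\prod_{i>4v}\phi_{a_i}^{u_i}.$$
*Here $G_a(u)$ does not depend on the $u_i$ with $i>4v$. It is a monomial with coefficient one in $(\phi_{a_i})_{i\le4v}$, of degree at most $2\operatorname{inv}(a)+\sum_{i\le4v}u_i$.*

*Proof.* We have $u_1=u_2=0$. For $i\in I_t$ with $t\ge1$ we have $u_i\le2^{t-1}=|I_{t-1}|$. So $a^{u,b}$ rearranges each of the disjoint stretches $I_{t-1}\cup I_t$, $t\equiv b$, separately. Each rearrangement multiplies the weight by a factor that depends on $u$ only through $(u_i)_{i\in I_t}$.

If $I_t$ contains an index $i>4v$, then $2^{t-1}>v$. In that case $a$ is increasing on the stretch, and the factor is $\prod_{i\in I_t}\phi_{a_i}^{u_i}$. The identity therefore holds with $G_a(u)$ equal to the left side after setting $u_i=0$ for $i>4v$. In the two resulting paths, the entries of index above $4v$ stay at the end in increasing order. This gives the last claim. ∎

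**The combined statistic.** The mean of the sieve is exponentially small in $L$. To compensate, put $q_i=\lfloor i/200\rfloor$ and
$$N=\prod_{i=1}^LN_i,\qquad N_i(z)=\Big(\sum_{p=0}^{q_i}z_i^p\Big)^{10}\Big(\sum_{p=0}^{q_i}(z_{i-1}z_i)^p\Big)^2 ,$$
so that $N_i=1$ for $i<200$. The degree of $N$ in $z_i$ is at most $12q_i+2q_{i+1}\le i/8$. For any polynomial $f$ of degree at most $i/8$ in each $z_i$, we can therefore define
$$X_a[f]=S_a(\pi_1,\dots,\pi_4)\,S_a(\pi_5,\dots,\pi_8)\,T_a[Nf],\qquad M(a)=\mathbb EX_a[1].$$

From now on $L=2K+1$ is odd. We write $\operatorname{mid}(a)=a_{K+1}$, and we use the centred variables $\zeta_i=z_{K+1+i}$. For a polynomial $Q$ in these variables, $Q(\phi_{j+\cdot})$ is its value at $\zeta_i=\phi_{j+i}$. If $A=\{b_1<\dots<b_L\}$, we set
$$g_s=b_{s+1}-b_s-1,\qquad \operatorname{gap}(A)=\sum_{s=1}^{L-1}g_s\min(s,L-s),\qquad D(a)=\operatorname{inv}(a)+\operatorname{gap}(A).$$
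The *defect* $D(a)$ vanishes exactly when $a\sqsubset\pi_0$.

**Theorem 5.** *There are constants $L_0,w_0,c_0>0$ and $C_0\ge1$ such that the following hold for odd $L\ge L_0$ and all $f$ as above.*

1. *$M(a)\ge0$. If $a$ is not a valley, then $\mathbb EX_a[f]=0$.*
2. *If $a$ is a valley with $v$ descents and $f$ involves no $z_i$ with $i\le 4v$, then $\mathbb EX_a[f]=M(a)f(\phi_a)$.*
3. *For every $j\in[m]$ and $x\ge0$,*
$$\sum_{a:\ \operatorname{mid}(a)=j,\ D(a)\ge x}|\mathbb EX_a[f]|\le C\|f\|_1\lambda^{2x}.$$
4. *Let $w\ge w_0$ be an integer with $w^3\le L$. There is an explicit integer polynomial $Q$ in the variables $\zeta_i$, $|i|\le K+2w^2$, that depends only on $K$ and $w$. It has size at most $Cw^4$, satisfies $c_0\le Q\le C_0$ when all variables lie in $[0,\lambda]$, and for $2L\le j\le m-2L$ it satisfies*
$$\Big|\sum_{a:\ \operatorname{mid}(a)=j}M(a)-Q(\phi_{j+\cdot})\Big|\le C\lambda^w .$$

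*Proof of parts 1 and 2.* By independence, $\mathbb EX_a[f]=(\mathbb ES_a)^2\,\mathbb ET_a[Nf]$. Part 1 follows from Lemma 3, since $N$ has nonnegative coefficients. For a valley, (3.1) and Lemma 4 give
$$\mathbb ET_a[g]=\kappa(A)^2\sum_ug_uG_a(u)\prod_{i>4v}\phi_{a_i}^{u_i}.\tag{3.2}$$
Multiplying $g$ by $z_i$ with $i>4v$ multiplies (3.2) by $\phi_{a_i}$, which proves part 2. ∎

Parts 3 and 4 are proved in Appendix B.

## 4 Warm-up: Learning with Known Central Ranking

When $\pi_0$ is known, the $V_j$ are observed and the moments of the profile can be estimated directly. This sets the benchmark for Section 5.

**Theorem 6.** *Let $\pi_0$ be known and $\phi\in[0,1]^m$. From one sample we can compute in polynomial time $\hat\mu$ with $\mathbb EW_1(\hat\mu,\mu_\phi)\le C/\log m$. For $(d,\alpha)$-block vectors we can compute $\hat\Phi$ with $\mathbb E\,d_H(\hat\Phi,\Phi)\le Cm^{-1/(4d-2)}$. The last bound improves to $Cm^{-1/2}$ if $\phi$ is $\beta$-separated.*

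*Proof.* Let $U_r=\frac1m\#\{j:V_j\ge r\}$. For $r\le j$,
$$0\le\phi_j^r-\mathbb P(V_j\ge r)=\phi_j^j\,\frac{Z_r(\phi_j)}{Z_j(\phi_j)}\le\frac rj ,$$
and for $r>j$ the bound $r/j$ is trivial. By independence,
$$\mathbb E\Big|U_r-\int x^rd\mu_\phi\Big|\le m^{-1/2}+\frac{r(1+\log m)}{m}.$$
Apply Lemma 2 with $k=\lfloor c\log m\rfloor$ for small $c$ to get $\hat\mu$. Apply it with $k=2d-1$, and use Jensen's inequality, to get $\hat\Phi$. ∎

The lower bounds are proved in Appendix C.

**Lemma 7.** *Every estimator has the following worst-case expected error over $\phi\in[0,\lambda]^m$ and $\pi_0$.*

1. *With known $\pi_0$ and $n$ samples, the $W_1$ error on $\mu_\phi$ is at least $c/(n+\log m)$.*
2. *With known $\pi_0$ and a fixed number $n$ of samples, the $d_H$ error over $(d,4^{-d})$-block vectors is at least $c_nm^{-1/(4d-2)}$, where $c_n>0$ may also depend on $n$.*
3. *With unknown $\pi_0$ and one sample, the $W_1$ error is at least $\lambda/2$.*

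## 5 Learning with Unknown Central Ranking

### 5.1 Moment Estimation from Ten Samples

The next theorem replaces the counts used in Section 4. It is essential that the same weights serve for every $r$. The method of moments amplifies errors exponentially, but the error in the weights is never amplified.

**Theorem 8.** *Let $R$ be an integer with $(\log m)^{4/5}\le R\le\log m$. From ten samples we can compute in polynomial time numbers $U_r$, $1\le r\le R/16$, with the following property. For every $\pi_0$ and $\phi\in[0,\lambda]^m$ there is a probability vector $(p_1,\dots,p_m)$ such that, for all $r$ and all $\xi\in(0,1/4]$,*
$$\sum_j\Big|p_j-\frac1m\Big|\le\frac2{\log m},\qquad \mathbb E\Big|U_r-\sum_jp_j\phi_j^r\Big|\le C_\xi^R\,m^{-1/2+\xi}.$$
*Here $C_\xi$ depends only on $\xi$ and $\lambda$.*

**The estimator.** Put $w=\lceil(\log\log m)^2\rceil$ and $\ell=\lceil(\log m)^{3/4}\rceil$. For $t=1,\dots,w$, let $K_t=R+t\ell$ and $L_t=2K_t+1$. Since $w\ell=o(R)$, we have $w^3\le L_t\le3R$. Let $Q_t$ be the polynomial of Theorem 5.4 for $K_t$ and $w$. With $\eta=1/C_0$, define
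$$f_t=\eta\prod_{s<t}(1-\eta Q_s),\qquad Y_r=\frac1m\sum_{t=1}^w\ \sum_{a\text{ of length }L_t}X_a[f_t\,\zeta_0^r]\quad(0\le r\le R/16),$$
and set $U_r=Y_r/\max(Y_0,1/2)$.

The polynomial $f_t$ has size at most $Cw^5$, and $0\le f_t\le1$ when its variables lie in $[0,\lambda]$. It involves only the $\zeta_i$ with
$$|i|\le K_t-\ell+2w^2\le K_t-\ell/2,$$
and hence only variables $z_i$ with $i>\ell/2$. Since $Cw^5\le\ell/16\le R/16$, the polynomial $f_t\zeta_0^r$ has degree at most $i/8$ in each $z_i$. So $Y_r$ is well defined.

As in rejection sampling, $f_tQ_t$ is the probability that the first success occurs at trial $t$, in independent trials with success probabilities $\eta Q_s$. This is why the weights will add up to nearly one. The fluctuations are controlled by the following lemma, proved in Appendix D.

**Lemma 9.** *$Y_r$ can be computed in polynomial time, and $\operatorname{Var}Y_r\le C_\xi^Rm^{-1+2\xi}$ for every $\xi\in(0,1/4]$.*

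*Proof of Theorem 8.* Define
$$\omega_j=\sum_{t=1}^w\ \sum_{\substack{a\text{ of length }L_t\\ \operatorname{mid}(a)=j}}M(a)f_t(\phi_a).$$
By parts 1 and 3 of Theorem 5, $0\le\omega_j\le Cw$.

*Bias.* By parts 1 and 2, we have $\mathbb EX_a[f_t\zeta_0^r]=M(a)f_t(\phi_a)\phi_{\operatorname{mid}(a)}^r$ unless $a$ is a valley with $v>\ell/8$ descents. Such a valley has $D(a)\ge v^2/2\ge\ell^2/128$. Applying part 3 to $f_t\zeta_0^r$ and to $1$ gives
$$\Big|\mathbb EY_r-\frac1m\sum_j\omega_j\phi_j^r\Big|\le e^{Cw^5}\lambda^{\ell^2/64}\le\frac1m,\tag{5.1}$$
because $\ell^2\ge(\log m)^{3/2}$.

*Weights.* Let $6R\le j\le m-6R$, and let $a$ be a valley of length $L_t$ with $\operatorname{mid}(a)=j$ and $D=D(a)<\ell/4$. Each of the first $v$ entries of $a$ precedes all smaller entries, so its rank in $A$ is at most $D+1$. Also, $g_s=0$ for $D<s<L_t-D$. The entries in positions $D+2,\dots,L_t-D$ are therefore consecutive increasing integers, and so $f_t(\phi_a)=f_t(\phi_{j+\cdot})$.

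By part 3, the paths of defect at least $\ell/4$ have $\sum M(a)\le C\lambda^{\ell/2}$. Using part 4, and evaluating all polynomials at $\phi_{j+\cdot}$, we obtain
$$\omega_j=\sum_{t=1}^wf_tQ_t+O(w\lambda^w)=1-\prod_{t=1}^w(1-\eta Q_t)+O(w\lambda^w)=1+O(e^{-cw}).$$
The last step uses $\eta c_0\le\eta Q_t\le1$. Including the remaining $O(R)$ indices,
$$\frac1m\sum_j|\omega_j-1|\le Ce^{-cw}+\frac{CwR}m\le\frac1{\log m}.$$

*Normalization.* Let $\bar\omega=\frac1m\sum_j\omega_j\ge1/2$ and $p_j=\omega_j/(m\bar\omega)$. Then
$$\sum_j\Big|p_j-\frac1m\Big|\le|1-\bar\omega|+\frac1m\sum_j|\omega_j-1|\le\frac2{\log m}.$$
Moreover,
$$\Big|U_r-\sum_jp_j\phi_j^r\Big|\le2\Big|Y_r-\frac1m\sum_j\omega_j\phi_j^r\Big|+2|Y_0-\bar\omega|.$$
The theorem follows from (5.1) and Lemma 9. ∎

### 5.2 Learning the Profile and the Block Parameters

In both proofs below, $\nu=\sum_jp_j\delta_{\phi_j}$ with the weights of Theorem 8.

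**Theorem 10.** *For every $\lambda\in(0,1)$ there is an estimator $\hat\mu$, computable in polynomial time from ten samples, such that for all $\pi_0$ and all $\phi\in[0,\lambda]^m$,*
$$\mathbb E\,W_1(\hat\mu,\mu_\phi)\le\frac{C}{\log m}.$$
*Consequently, for $10\le n\le\log m$ the minimax risk from $n$ samples is $\Theta(1/\log m)$, whether or not $\pi_0$ is known.*

*Proof.* Use Theorem 8 with $\xi=1/4$ and $R=\lfloor c_1\log m\rfloor$. Let $\hat\mu$ be the output of Lemma 2.1 with $k=\lfloor R/16\rfloor$. Then
$$\mathbb EW_1(\hat\mu,\nu)\le C/R+C^Rm^{-1/4},$$
with $C$ independent of $c_1$. For small $c_1$ the second term is at most $m^{-1/8}$. Finally, $W_1(\nu,\mu_\phi)\le\sum_j|p_j-1/m|\le2/\log m$. The matching lower bound is Lemma 7.1. ∎

**Theorem 11.** *Fix $\lambda\in(0,1)$, $d$ and $\alpha>0$. There is an estimator $\hat\Phi$, computable in polynomial time from ten samples, such that uniformly over $\pi_0$ and $(d,\alpha)$-block vectors $\phi\in[0,\lambda]^m$,*
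$$\mathbb E\,d_H(\hat\Phi,\Phi)\le m^{-1/(4d-2)+o(1)}.$$
*The exponent is optimal for $\alpha\le4^{-d}$. For fixed $\beta>0$, the error is at most $m^{-1/2+o(1)}$ on $\beta$-separated vectors.*

*Proof.* Use Theorem 8 with $R=\lceil(\log m)^{4/5}\rceil$. The distribution $\nu$ is supported on $\Phi$ and gives each value mass at least $\alpha-2/\log m\ge\alpha/2$. Apply Lemma 2.2. Since $C_\xi^R=m^{o(1)}$ for every fixed $\xi$, we have $\mathbb E\Delta\le m^{-1/2+o(1)}$. Both upper bounds follow, the first by Jensen's inequality. Optimality is Lemma 7.2. ∎

## Appendix A. Proof of Lemma 2

By linear programming, find the distribution $\hat\nu$ on $\{0,1/m,\dots,1\}$ that minimizes $\max_{r\le k}|U_r-\int x^rd\hat\nu|$. Rounding $\nu$ to this grid shows that the minimum is at most $\Delta$. So the first $k$ moments of $\hat\nu$ and $\nu$ differ by at most $2\Delta$, and Theorem 1 gives part 1.

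For part 2 we follow Wu and Yang (2020). Replace $\hat\nu$ by its Gauss quadrature, a distribution on $[0,1]$ with at most $d$ atoms and the same first $2d-1$ moments. Theorem 1 gives $\varepsilon:=W_1(\hat\nu,\nu)\le C\Delta^{1/(2d-1)}$. Let $\hat\Phi$ be the set of atoms of $\hat\nu$ of mass at least $\alpha/(4d)$. Each of them is within $4d\varepsilon/\alpha$ of $\operatorname{supp}\nu$. The discarded atoms have total mass at most $\alpha/4$. Under any coupling, each atom of $\nu$ thus sends mass at least $\alpha/4$ to $\hat\Phi$, so it is within $4\varepsilon/\alpha$ of $\hat\Phi$.

Now let the atoms $x_1,\dots,x_d$ of $\nu$ be $\beta$-separated. If the Hausdorff error is at least $\beta/4$, then $\Delta\ge c$ and the claim is trivial. Otherwise each $x_b$ has a point $\hat x_b\in\hat\Phi$ within $\beta/4$. These $d$ points are distinct, so they are all the atoms of $\hat\nu$. The polynomial
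$$P(x)=(x-\hat x_b)\prod_{b'\ne b}(x-x_{b'})(x-\hat x_{b'})$$
has degree $2d-1$ and satisfies $\int P\,d\hat\nu=0$. Hence $c|x_b-\hat x_b|\le|\int P\,d\nu|\le C\Delta$. ∎

## Appendix B. Omitted Proofs from Section 3

We first estimate the probability of a window. Let $\bar\kappa(A)=\kappa(A)/\prod_{j\in A}(1-\phi_j)$.

**Lemma 12.** *Let $A=\{b_1<\dots<b_L\}$ with $L\ge L_0$ odd.*

1. *$\bar\kappa(A)\le C\lambda^{\operatorname{gap}(A)/2}$. If $A$ is an interval, then $\bar\kappa(A)\ge c$.*
2. *Suppose that $\operatorname{gap}(A)\le w$, $w_0\le w\le L^{1/3}$, $b_1\ge L$ and $b_L+w^2\le m$. Put $s_j=|A\cap[j]|$. Split $[b_1,b_L+w^2]\setminus A$ into $\mathcal F=\{j:s_j<L/2\}$ and $\mathcal B=\{j:s_j>L/2\}$, and put $h_j=|\mathcal B\cap[j]|$. Then*
$$\bar\kappa(A)=\prod_{j\in A}\phi_j^{h_j}\prod_{j\in\mathcal F}\phi_j^{s_j}\prod_{j\in\mathcal B}(1-\phi_j^{h_j})+O(\lambda^{w^2}).\tag{B.1}$$

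*Proof.* The set $A$ forms an increasing run in the sample if and only if $A\cap[j]$ does so after each insertion $j\ge b_1$. Let $h$ be the current number of alternatives behind the run. Initially $h=V_{b_1}$. Each later $j\in A$ must have $V_j=h$. Each later $j\notin A$ must go either *in front*, meaning $V_j\ge h+s_j$, or *behind*, meaning $V_j\le h$. In the latter case $h$ increases by one. Thus $\kappa(A)$ is a sum of products of probabilities, over the initial $h$ and the choices of side.

Each member $j\in A$ contributes at most $\lambda^h/Z_j(\phi_j)$, with the current $h$. So an initial value $h$ costs a factor $\lambda^{hL}$. An alternative in the $s$-th gap costs $\lambda^s$ if it goes in front. It costs $\lambda^{L-s}$ if it goes behind, because it raises $h$ for the $L-s$ later members. The choices after $b_L$ have total probability at most one. Since $(1-\phi_j)Z_j(\phi_j)=1-\phi_j^j$,
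$$\bar\kappa(A)\le\prod_{j\ge1}\frac1{1-\lambda^j}\cdot\sum_{h\ge0}\lambda^{hL}\cdot\prod_{s=1}^{L-1}(\lambda^s+\lambda^{L-s})^{g_s}.$$
Choose $L_0$ with $\sqrt\lambda+\lambda^{L_0/4}\le1$. Then $\lambda^s+\lambda^{L-s}\le\lambda^{\min(s,L-s)/2}$, which proves the upper bound. For an interval, start with $h=0$ and send every $j>b_L$ behind. This term contributes at least $\prod_{i\ge1}(1-\lambda^i)$ to $\bar\kappa(A)$.

For part 2, the main term starts with $h=0$, sends $\mathcal F$ in front, and sends all other nonmembers $j>b_1$ behind. At most $w$ alternatives lie in gaps. By the costs above, the terms that deviate from the main term before $b_L$ contribute at most $C2^w\lambda^{L/2}$ to $\bar\kappa(A)$. Those that first deviate at $b_L+i$ contribute at most $C\lambda^{L+i-1}$. The main term contributes
$$\prod_{j\in A}\frac{\phi_j^{h_j}}{1-\phi_j^j}\ \prod_{j\in\mathcal F}\frac{\phi_j^{s_j}-\phi_j^j}{1-\phi_j^j}\ \prod_{j\text{ behind}}\frac{1-\phi_j^{h_j}}{1-\phi_j^j},$$
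where $h_j$ denotes the value of $h$ after inserting $j$, in agreement with the statement. As $b_1\ge L$, deleting all the terms $\phi_j^j$ changes this by $O(\lambda^L)$. As $h_j\ge j-b_L$, deleting the factors with $j>b_L+w^2$ changes it by $O(\lambda^{w^2})$. For large $w_0$, all these errors are $O(\lambda^{w^2})$. ∎

**Proof of Theorem 5.3.** Let $a$ be a valley with $v$ descents, and write $x_i=\phi_{a_i}$. Factors with an index out of range are omitted below. For $i\ge4v+3$ we have $y_{i-2}y_{i-1}=x_{i-1}x_i$, and we set
$$F_i=(1-x_i)^{10}(1-x_{i-1}x_i)^2N_i(x)=(1-x_i^{q_i+1})^{10}\big(1-(x_{i-1}x_i)^{q_i+1}\big)^2.$$
Thus
$$(1-\lambda^{i/200})^{12}\le F_i\le1.\tag{B.2}$$
Let $N'=\prod_{i\le4v+2}N_i$, with coefficients $N'_u$. Lemma 3 and (3.2) give the exact formula
$$M(a)=\bar\kappa(A)^{10}\,H_a\prod_{i=4v+3}^LF_i,\tag{B.3}$$
where
$$H_a=\Big[\operatorname{wt}(a)^8\prod_{i=2}^{4v+1}(1-y_{i-1}y_i)^2\Big]\prod_{i\le4v+2}(1-x_i)^{10}\sum_uN'_u\,G_a(u)\,x_{4v+1}^{u_{4v+1}}x_{4v+2}^{u_{4v+2}}.$$

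The monomial $\operatorname{wt}(a)$ is divisible by $x_1\cdots x_v$, so the bracket is a polynomial in $x$. We also have
$$|1-y_{i-1}y_i|\le\max(1,y_{i-1})\max(1,y_i),\qquad \prod_i\max(1,y_i)=\frac1{x_1\cdots x_v}\le\frac1{\operatorname{wt}(a)}.$$
Hence the bracket is at most $\operatorname{wt}(a)^4\le\lambda^{4\operatorname{inv}(a)}$. Since $G_a\le1$ and $\operatorname{inv}(a)\ge v(v+1)/2$, the sum over $u$ is at most
$$N'(1,\dots,1)\le(v+1)^{12(4v+2)}\le C\lambda^{-\operatorname{inv}(a)}.$$
So $0\le H_a\le C\lambda^{3\operatorname{inv}(a)}$, and Lemma 12.1 gives $M(a)\le C\lambda^{3D(a)}$.

Replacing $1$ by a monomial $z^{u'}$ replaces $G_a(u)$ by $G_a(u+u')\prod_{i>4v}x_i^{u'_i}$, which again lies in $[0,1]$. By linearity,
$$|\mathbb EX_a[f]|\le C\|f\|_1\lambda^{3D(a)}.\tag{B.4}$$

A valley with a given middle entry is determined by its *shape*. The shape consists of the gaps $(g_s)$ and the set of ranks in $A$ of the first $v$ entries. Such an entry of rank $i+1\ge2$ creates exactly $i$ inversions, and there are no other inversions. Therefore
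$$\sum_{\text{valleys }a:\ \operatorname{mid}(a)=j}\lambda^{D(a)}\le\prod_{i\ge1}(1+\lambda^i)\prod_{s\ge1}(1-\lambda^s)^{-2}\le C.\tag{B.5}$$
Together, (B.4) and (B.5) prove the claim. ∎

**Proof of Theorem 5.4.** For $2L\le j\le m-2L$, every shape of defect at most $w$ is realized by a valley $a$ with $\operatorname{mid}(a)=j$, and Lemma 12.2 applies to it. By (B.5) there are at most $C\lambda^{-w}$ such shapes. For each of them, modify (B.3) by replacing $\bar\kappa(A)$ with the product in (B.1) and deleting the factors $F_i$ with $i>w^2$. The result is an integer polynomial in the variables $\zeta_i=\phi_{j+i}$, $|i|\le K+w+w^2$, which depends only on the shape, $K$ and $w$. Let $Q$ be the sum of these polynomials.

The first two products in (B.1) form a monomial of degree $\operatorname{gap}(A)\le w$. The third has at most $2w^2$ binomial factors, each of degree at most $2w^2$. The product of the retained $F_i$ has size $O(w^4)$. Since $v\le\sqrt{2w}$, Lemma 4 shows that $H_a$ has size $O(w)$. Hence $Q$ has size at most $Cw^4$.

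All three factors of (B.3) are bounded by $C$. By (B.1) and (B.2), each modification therefore changes $M(a)$ by at most $C\lambda^{w^2/200}$. By part 3, the paths of defect above $w$ contribute at most $C\lambda^{2w}$. The total error is at most
$$C\lambda^{w^2/200-w}+C\lambda^{2w}\le C\lambda^w .$$

Finally, $\sum_{\operatorname{mid}(a)=j}M(a)\le C$ by part 3. The path $a=(j-K,\dots,j+K)$ has $H_a\ge(1-\lambda)^{20}$, so $M(a)\ge c$ by Lemma 12.1 and (B.2). For large $w_0$ it follows that $c_0\le Q(\phi_{j+\cdot})\le C_0$. The constants do not depend on $m$ or $\phi$, so these bounds hold whenever all variables lie in $[0,\lambda]$. ∎

## Appendix C. Omitted Proofs from Section 4

**Proof of Lemma 7.** For part 3, draw $\pi_0$ uniformly at random. A single sample is then uniform both for $\phi\equiv0$ and for $\phi\equiv\lambda$. The two profiles are at distance $\lambda$, and the triangle inequality gives the claim.

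For parts 1 and 2, let $x_0=\min(\lambda/2,1/6)$. Given an integer $k\ge1$ and $\tau\in(0,1/2]$, put $h=\tau x_0/(2k)$. Let $\nu^+$ give mass $2^{1-k}\binom ki$ to $x_0+ih$ for even $i\in\{0,\dots,k\}$, and let $\nu^-$ do the same for odd $i$. A $k$-th finite difference annihilates polynomials of degree below $k$, so these distributions have the same first $k-1$ moments. Consider the two priors that draw the $\phi_j$ independently from $\nu^+$ or from $\nu^-$.

The data are equivalent to $m$ independent vectors, of which the $j$-th lists the $n$ values of $V_j$. Given $\phi_j=x$, this vector has mass function $P_x(\mathbf v)=x^{|\mathbf v|}/Z_j(x)^n$, where $|\mathbf v|$ is the sum of the entries. Let $P^\pm=\int P_x\,d\nu^\pm$.

On the complex disc $|x-x_0|\le x_0/2$ we have $|x|\le1/4$ and $2/3\le|Z_j(x)|\le4/3$. Expand $P_x(\mathbf v)$ around $x_0$. The terms of degree below $k$ cancel in $P^+-P^-$, so Cauchy's estimates give
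$$|P^+(\mathbf v)-P^-(\mathbf v)|\le4\tau^k(3/2)^n(3x_0/2)^{|\mathbf v|}.$$
Also $P^-(\mathbf v)\ge(3/4)^nx_0^{|\mathbf v|}$. Hence
$$\chi^2(P^+\|P^-)\le16\,\tau^{2k}\,3^n\sum_{\mathbf v}(9x_0/4)^{|\mathbf v|}\le16\cdot5^n\tau^{2k}.$$
The KL-divergence between the two laws of the data is thus at most $16m5^n\tau^{2k}$. If this is at most $1/8$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $3/4$.

Every profile arising under one prior is at $W_1$ distance at least $h$ from every profile arising under the other. The same holds for their supports in $d_H$. Considering the test that picks the nearer class, we see that any estimator has error at least $h/2$ with probability at least $3/8$ under one of the priors.

For part 1, take $\tau=1/2$ and $k=\lceil C(n+\log m)\rceil$. For part 2, take $k=2d-1$ and $\tau=(128\cdot5^nm)^{-1/(4d-2)}$. Each $\nu^\pm$ then has $d$ atoms, each of mass at least $4^{1-d}$. For large $m$, the drawn $\phi$ is a $(d,4^{-d})$-block vector with probability at least $7/8$. So the worst-case expected error over this class is at least $h/8$. ∎

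## Appendix D. Omitted Proofs from Section 5

**Proof of Lemma 9.** If a term $X_a[f_t\zeta_0^r]$ is nonzero, then $A$ occupies a window in all ten samples. Moreover, $a$ is obtained from the order of $A$ in $\pi_1$ by disjoint adjacent swaps. Each window therefore accounts for at most $2^{3R}$ nonzero terms.

*Running time.* There are at most $wm2^{3R}$ candidate terms. Each requires one coefficient of $Nf_t\zeta_0^r$. The $Q_s$ have integer coefficients and size at most $Cw^4$, so $f_t$ expands into at most $e^{Cw^5}=m^{o(1)}$ monomials. Any coefficient of $N$ can be found by dynamic programming along the path, because $N_i$ involves only $z_{i-1}$ and $z_i$. As $R\le\log m$, the total time is polynomial.

*Size of a term.* Let $\Gamma$ be the largest number of inversions in a window of length $3R$ in any of the ten samples. For a nonzero term of length $L\le3R$ we have $\operatorname{inv}(a)\le\Gamma+L/2$. Let $u$ be the exponent selected by $\pi_9$ and $\pi_{10}$. Then $\sum_iu_i$ is the sum of the Kendall tau distances from $a$ to $a^{u,0}$ and to $a^{u,1}$, so
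$$\sum_iu_i\le2(\operatorname{inv}(a)+\Gamma)\le4\Gamma+L.$$
Put $\rho=\lambda^{\xi/8}$. Since $N$ has nonnegative coefficients and $N(\rho,\dots,\rho)\le(1-\rho)^{-12L}$,
$$|X_a[f_t\zeta_0^r]|\le\rho^{-4\Gamma-L}(1-\rho)^{-12L}\|f_t\|_1\le C_\xi^R\rho^{-4\Gamma}.\tag{D.1}$$

Given the set of alternatives in a fixed window, their order has probability proportional to its weight, so it is again Generalized Mallows. The number of inversions in the window is thus a sum of $3R$ independent truncated geometric variables with parameters at most $\lambda$. Summing over windows and samples gives $\mathbb E\lambda^{-\Gamma/2}\le10m(1-\sqrt\lambda)^{-3R}$. As $4\xi\le1$, Jensen's inequality yields
$$\mathbb E\rho^{-16\Gamma}=\mathbb E\big[(\lambda^{-\Gamma/2})^{4\xi}\big]\le C^Rm^{4\xi}.\tag{D.2}$$

*Variance.* The statistic $Y_r$ is a function of the $10m$ independent insertion variables. Resample one of them, $V_j$, and use primes for the new values. Just after $j$ is inserted, the two rankings differ in at most $|V_j-V_j'|+1$ positions. Later alternatives are inserted at the same positions in both, so the final rankings also differ in at most that many positions.

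A term can change only if it is nonzero before or after the resampling, with its window in the resampled ranking containing one of these positions. There are at most $2w\cdot3R\cdot2^{3R}(|V_j-V_j'|+1)$ such terms. By (D.1),
$$|Y_r-Y_r'|\le\frac{C_\xi^R}m\big(|V_j-V_j'|+1\big)\big(\rho^{-4\Gamma}+\rho^{-4\Gamma'}\big).$$
The fourth moment of $V_j$ is bounded by a constant, and $\Gamma'$ has the same law as $\Gamma$. The Cauchy–Schwarz inequality and (D.2) give $\mathbb E(Y_r-Y_r')^2\le C_\xi^Rm^{-2+2\xi}$. Summing over the $10m$ variables, the Efron–Stein inequality gives $\operatorname{Var}Y_r\le C_\xi^Rm^{-1+2\xi}$. ∎
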